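\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cc}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\NP}{\cc{NP}}
\newcommand{\coNP}{\cc{coNP}}
\newcommand{\PSPACE}{\cc{PSPACE}}
\newcommand{\EXP}{\cc{EXP}}
\newcommand{\NEXP}{\cc{NEXP}}
\newcommand{\coNEXP}{\cc{coNEXP}}
\newcommand{\BV}{\ensuremath{\mathrm{QF\_BV2}_{bw}}}
\newcommand{\bor}{\mathbin{|}}
\newcommand{\band}{\mathbin{\&}}
\newcommand{\step}[1]{\par\medskip\noindent{\em #1}\ }

\title{Verification of Quantized Neural Networks Is coNEXP-Complete,\\
and PSPACE-Hard Even for Linear Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized neural networks round their intermediate results, and a sound
verifier has to reason about this rounding. Henzinger, Lechner and
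\v{Z}ikeli\'c proved that verifying such networks against bit-vector
specifications is PSPACE-hard when bit-widths and bit-shifts are written in
binary. They left open the exact complexity, as well as the case of linear
specifications. In this paper, we show that their problem is coNEXP-complete.
Hardness holds for one fixed network of nine neurons, of which only one rounds,
and one fixed specification with a single bit-wise operation. Furthermore, we
show that PSPACE-hardness needs no bit-wise operation at all: it holds for
deciding whether a network with two hidden layers and weights in $\{-1,0,1\}$
always outputs zero. Linear specifications can nevertheless be verified in
deterministic exponential time. Finally, we extend coNEXP-completeness to
networks run in a single fixed-point or floating-point format. The
floating-point case answers a question of Alsmann, Lange and S\"alzer.
\end{abstract}

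\section{Introduction}
Trained neural networks are often converted to integer arithmetic before they
are deployed, because this saves memory and energy~\cite{jacob}. The
conversion, known as quantization, changes the function that a network
computes. A property proved for the real-valued network may therefore fail for
the network that actually runs~\cite{giacobbe}.

To verify a network is to decide whether all of its input-output pairs satisfy
a given specification. For real-valued ReLU networks and linear specifications,
the existence of a counterexample is \NP-complete~\cite{katz,salzer}.
Henzinger, Lechner and \v{Z}ikeli\'c~\cite{hlz} gave evidence that quantization
makes the problem harder. Their main theorem states that verification of
quantized networks against bit-vector specifications is \PSPACE-hard, and it
leaves two questions open. The first is the gap between this bound and the
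\NEXP{} algorithm that guesses a counterexample. The second is what happens for
Boolean combinations of linear inequalities. These are the specifications
commonly used, and the reduction of~\cite{hlz} does not apply to them because
it evaluates a formula through bit-wise operations.

In this paper, we strengthen the theorem of~\cite{hlz} in both directions.
First, we close the gap by showing that verification is \coNEXP-complete
(Theorem~\ref{thm:bv}). The architecture, the weights and the specification can
all be fixed, so that an instance consists only of the bit-width and one
bit-shift. Second, we prove \PSPACE-hardness for the linear specification $y=0$
(Theorem~\ref{thm:lin}).

We then give upper bounds that explain which features cause the hardness
(Theorem~\ref{thm:upper}). Table~\ref{tab:results} summarizes the outcome. For
linear specifications, a gap between \PSPACE{} and \EXP{} remains.

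Finally, we consider the model of Alsmann, Lange and S\"alzer~\cite{als}, in
which neurons have no bit-shifts of their own and the whole network uses one
number format. We prove \coNEXP-completeness for floating-point formats, a case
they leave open, and for fixed-point formats with rounded weights
(Theorem~\ref{thm:formats}).

We begin with the model and with earlier work. The next three sections state
the results and outline the arguments, and the appendix contains the full
proofs.

\begin{table}[t]
\centering
\begin{tabular}{l|cc}
Specification & Bit-shifts in unary & Bit-shifts in binary\\\hline
Linear & in \coNP & \PSPACE-hard, in \EXP\\
Bit-vector & in \PSPACE & \coNEXP-complete
\end{tabular}
\caption{Complexity of verification with the bit-width in binary. The main
theorem of~\cite{hlz} is \PSPACE-hardness of the lower right entry.}
\label{tab:results}
\end{table}

\section{Background and Related work}
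We use the model of~\cite{hlz}. A quantized neural network $f$ of bit-width $k$
is a sequence of layers with inputs in $\{0,\dots,2^k-1\}$. We identify these
integers with bit-vectors of length $k$.\footnote{For inputs in two's
complement, our reductions need one more bit of width and an initial layer that
maps negative inputs to zero.} A neuron reads the values $x_j$ of the preceding
layer and returns
\begin{equation}\label{eq:neuron}
y=\max\Big\{0,\ \min\Big\{2^N-1,\
\Big\lfloor 2^{-s}\Big(\sum_j w_jx_j+b\Big)\Big\rfloor\Big\}\Big\}.
\end{equation}
The weights $w_j$ and the bias $b$ are integers, and the sum is exact. Each
neuron has its own \emph{bit-shift} $0\le s\le k$ and \emph{cut-off}
$1\le N\le k$. Unless stated otherwise, all these numbers, including $k$, are
written in binary.

\subsection{Verification of quantized neural networks}
Given $f$ and predicates $\varphi$ and $\psi$, the \emph{verification problem}
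asks whether
\[
\varphi(x)\land f(x)=y\ \Longrightarrow\ \psi(y)
\]
holds for every input $x$. An input for which it fails is a
\emph{counterexample}. In a \emph{bit-vector specification}, the predicates
belong to the logic \BV{} of~\cite{kfb}. They are Boolean combinations of
equalities between terms built from variables, constants and bit-wise AND, OR
and NOT, which we write as $\band$, $\bor$ and ${\sim}$. In a \emph{linear
specification}, they are Boolean combinations of linear inequalities with
integer coefficients. All our lower bounds hold with $\varphi=\mathit{true}$,
and all our upper bounds allow any $\varphi$.

The closest work after~\cite{hlz} is that of Alsmann, Lange and
S\"alzer~\cite{als}, who study the existence of counterexamples for networks
evaluated in one global number format. They show \NP-completeness when the
weights are written out in that format. For rational networks and a format
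whose parameters are given in binary, they state \NP-completeness for linear
specifications. For bit-vector specifications, they state \PSPACE-completeness
for fixed-point formats and for floating-point formats of constant exponent
width. Their networks lack the parameter $s$ of eq.~\eqref{eq:neuron}, so these
upper bounds do not cover the problem of~\cite{hlz}. We return to their model
in Section~\ref{sec:formats}.

\subsection{Bit-vector logics and arithmetic on long integers}
Fr\"ohlich, Kov\'asznai and Biere~\cite{fkb,kfb} showed that satisfiability of
\BV{} is \NP-complete, that adding shifts by one makes it \PSPACE-complete, and
that adding shifts by arbitrary constants makes it \NEXP-complete. Since
neurons can shift, \coNEXP-hardness for unrestricted networks and
specifications can be derived from their last result with little effort. That
route gives networks and specifications that grow with the instance. The work
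in Theorem~\ref{thm:bv} lies in fixing both and in using only one shift and one
OR. We start from the fixed tile set of Gottesman and Irani~\cite{gi}. We also
use a bit mask to impose many digit-wise conditions at once, an idea familiar
from Jones and Matijasevi\v{c}~\cite{jm}.

Bertoni, Mauri and Sabadini~\cite{bms} showed that polynomially many arithmetic
operations on long integers suffice to solve \PSPACE-complete problems. Their
programs multiply two computed values, an operation that a neuron does not
have. The proof of Theorem~\ref{thm:lin} has to do without it. Our use of
extreme coefficients in that proof is an algebraic version of the
all-or-nothing counter tests of Fearnley and Jurdzi\'nski~\cite{fj}.

\subsection{Limitations of the model}
Like the theorem of~\cite{hlz}, our lower bounds use bit-widths that are
exponential in the size of the instance. If $k$ is constant or written in
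unary, a counterexample can be guessed and checked in polynomial time. Our
results thus concern reasoning about words of a given width without expanding
them into bits. They make no new claim about 8-bit networks.

\section{Hardness of Verification with Bit-Vector Specifications}
In this section, we determine the complexity of the problem studied
in~\cite{hlz}. We use a network with outputs $y_1,\dots,y_4$ and the single
specification
\[
\psi_0\ :=\ (y_4=0)\ \lor\ \big((y_1\bor y_2)\ne y_3\big).
\]

\begin{theorem}[Bit-vector specifications]\label{thm:bv}
Verification of quantized neural networks against bit-vector specifications is
\coNEXP-complete. Moreover, there is a network with two inputs, five hidden
neurons, four outputs and fixed weights and biases for which the following
problem is \coNEXP-complete: given $k$ and $s$ in binary, decide whether
$\psi_0$ holds on all inputs when the bit-width and all cut-offs are $k$, one
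designated neuron has bit-shift $s$, and all other bit-shifts are $0$.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:bv}. We write a tiling of the
$n\times n$ grid row by row into an integer $x$, using a block of constant size
for each cell. Multiplication by a constant aligns each cell with its
horizontal neighbor, and one long shift aligns it with its vertical neighbor.
The tiling rules are linear inequalities on these three cells. A single linear
combination $Y$ of $x$, its shift and a periodic constant therefore contains
the left-hand sides of all the inequalities among its digits.

For a periodic mask $P$, the equation $(P-x)\bor Y=P$ says that every bit of
$x$ is a bit of $Y$ and every bit of $Y$ is a bit of $P$. This forces the
digits of $Y$ to be non-negative. An extra leading term in $Y$ moves any
malformed digit of $x$ outside the mask, so the same equation also checks that
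$x$ is a proper encoding. The periodic constant is a second input, which $y_4$
checks by using the saturation of the activation function.
\end{proof}

By the nondeterministic time hierarchy theorem~\cite{ab},
Theorem~\ref{thm:bv} implies that the verification problem is neither in \NP{}
nor in \coNP. It is therefore strictly harder than verification of real-valued
ReLU networks against linear specifications. The theorem of~\cite{hlz} gives
this conclusion under the assumption $\NP\ne\PSPACE$.

\section{Hardness of Verification with Linear Specifications}
Both Theorem~\ref{thm:bv} and the reduction of~\cite{hlz} use bit-wise
operations to perform exponentially many tests in parallel. This suggests that
hardness beyond \NP{} is due to the specification logic, a view expressed
in~\cite{als}. We show that, in the model of eq.~\eqref{eq:neuron}, the network
alone is enough.

\begin{theorem}[Linear specifications]\label{thm:lin}
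It is \PSPACE-hard to decide whether a quantized neural network with a single
output $y$ satisfies $y=0$ on all inputs. This holds for networks with two
hidden layers and all weights and biases in $\{-1,0,1\}$.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:lin}. A network can check a system of
linear constraints whose coefficients are powers of two with binary exponents.
We reduce TQBF to the solvability of such systems.

We encode the satisfying assignments of the quantifier-free formula as the
monomials of a polynomial. A quantifier is eliminated by taking the two extreme
coefficients with respect to its variable and forming a product. Linear
constraints cannot multiply two unknowns. We therefore represent a number $P$
by a system that defines the linear map $x\mapsto Px$, so that products become
compositions.

Composing two copies of a system would double its size at each quantifier.
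Instead, we apply one copy to the packed argument $x+2^tz$, which evaluates the
map on $x$ and $z$ at once, and we require $z$ to equal the result for $x$.
Each quantifier then costs only a constant number of constraints.
\end{proof}

The following upper bounds are applications of known algorithms. Part~(ii) uses
the same bit-by-bit argument as~\cite{fkb,als}. The proofs are in
Appendix~\ref{app:upper}.

\begin{theorem}[Upper bounds]\label{thm:upper}
With the bit-width and cut-offs in binary, verification is
(i)~in \EXP{} for linear specifications,
(ii)~in \PSPACE{} for bit-vector specifications and unary bit-shifts, and
(iii)~in \coNP{} for linear specifications and unary bit-shifts.
\end{theorem}

Thus the one OR in Theorem~\ref{thm:bv} is necessary unless $\EXP=\NEXP$, and
the one long shift is necessary unless $\PSPACE=\NEXP$. Similarly,
Theorem~\ref{thm:lin} needs long shifts unless $\NP=\PSPACE$.

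\section{Hardness of Verification in Global Number Formats}\label{sec:formats}
We now turn to the setting of~\cite{als}. An instance consists of a ReLU
network with rational weights and biases, a number format with parameters in
binary, and a bit-vector specification on the words that encode inputs and
outputs. The weights and biases are rounded to the format, and so is the result
of each product and sum. Rounding may be downward, toward zero or to the
nearest value.

A \emph{fixed-point format} has $k$ bits in two's complement, $d$ of which are
fractional, and overflow either saturates or wraps around. A
\emph{floating-point format} has a sign bit, an exponent field of $e$ bits and
a fraction field of $p$ bits, in any fixed layout. It represents zero and the
numbers $\pm(1+j2^{-p})2^E$ with $0\le j<2^p$ and
$2-2^{e-1}\le E<2^{e-1}$.

\begin{theorem}[Global formats]\label{thm:formats}
Verification against bit-vector specifications is \coNEXP-complete
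(a)~for fixed-point formats and (b)~for floating-point formats.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:formats}. The tiling problem needs only
one long shift distance, and each format supplies one. In fixed point with $d$
even, the weight $1/3$ is rounded to $w=(1-2^{-d})/3$, so that
$x-w\cdot 3x=2^{-d}x$. In floating point, the specification can combine the
exponent of one number with the fraction of another. Adding $1$ to the result
then shifts that fraction.
\end{proof}

Alsmann et al.\ ask whether general floating-point formats admit a \PSPACE{}
algorithm or a stronger lower bound. Part~(b) answers this question, and it
uses only exactly representable weights.

Part~(a) shows that the fixed-point upper bound in~\cite[Theorem~9]{als} cannot
hold for arbitrary rational weights rounded to the format, unless
$\PSPACE=\NEXP$. The automaton in their Lemma~11 multiplies by a weight while
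storing polynomially many bits. This works for a weight with a short numerator
and denominator, but the rounded value of $1/3$ has denominator $2^d$. If their
problem is instead read as multiplying by the unrounded weights, then part~(a)
does not apply to it.

\section{Conclusion}
We showed that verification of quantized networks against bit-vector
specifications is \coNEXP-complete, and that one rounding neuron and one
bit-wise operation suffice for hardness. The same complexity arises in global
fixed-point and floating-point formats. For linear specifications, we proved
\PSPACE-hardness and membership in \EXP, but we have not determined the exact
complexity. The remark at the end of Appendix~\ref{app:lin} describes an
obstacle to a \PSPACE{} algorithm.

\clearpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\noindent
For non-negative integers, $u\sqsubseteq v$ means that every $1$-bit of $u$ is
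a $1$-bit of $v$. We write $u\gg s$ for $\lfloor u/2^s\rfloor$, and $[E]$ for
the value $1$ if $E$ holds and $0$ otherwise. In Appendices~\ref{app:bv}
and~\ref{app:lin} all cut-offs equal $k$, and
$\sigma(v)=\max\{0,\min\{2^k-1,v\}\}$.

\section{Proof of Theorem~\ref{thm:bv}}\label{app:bv}
As observed in~\cite{hlz}, a counterexample can be guessed and checked in
exponential time, so verification is in \coNEXP. For hardness, we reduce a
tiling problem to the existence of a counterexample.

\step{Tiling.}
Gottesman and Irani~\cite[Theorem~2.2]{gi} give a fixed finite set $T$,
relations $H,V\subseteq T^2$ and a tile $t_*\in T$ for which the following
problem is \NEXP-complete. Given $n$ in binary, can the $n\times n$ grid be
tiled so that all four corners carry $t_*$, all (left, right) pairs of
neighbors are in $H$, and all (lower, upper) pairs are in $V$? We may assume
$n\ge3$, and we set $L=n^2$.

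\begin{lemma}\label{lem:word}
There are a finite alphabet $\Sigma$ and a set
$R\subseteq(\Sigma\cup\{\square\})^3$, independent of $n$, such that the grid
has a tiling if and only if some word $u_0\dots u_{L-1}\in\Sigma^L$ satisfies
\[
(u_{i-1},u_i,u_{i+n})\in R\qquad\text{for all }0\le i\le L.
\]
Here $u_j=\square$ for $j<0$ and for $j\ge L$.
\end{lemma}

\begin{proof}
Number the cells row by row, starting at the lower left corner. Let
$\Sigma=T\times\{0,1\}^3$ and write $u_i=(t_i,\lambda_i,\beta_i,\omega_i)$. The
first entry of the triple is $\square$ exactly when $i=0$, and the second
exactly when $i=L$. Hence a fixed set $R$ can express the following rules.
\begin{enumerate}
\item If $i<L$, then $\omega_i=[u_{i+n}=\square]$. If moreover $\omega_i=0$,
then $\lambda_{i+n}=\lambda_i$ and $(t_i,t_{i+n})\in V$.
\item If $i=0$, then $\lambda_i=\beta_i=1$ and $t_i=t_*$. If $i=L$, then
$t_{i-1}=t_*$.
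\item If $0<i<L$ and $\lambda_i=0$, then $\beta_i=\beta_{i-1}$ and
$(t_{i-1},t_i)\in H$.
\item If $0<i<L$ and $\lambda_i=1$, then $\beta_i=\omega_{i-1}=0$. In this case
also, $\beta_{i-1}=1$ implies $t_{i-1}=t_*$, and $\omega_i=1$ implies
$t_i=t_*$.
\end{enumerate}
By rule~1, $\omega$ marks the top row and $\lambda$ is constant on columns. By
rule~4, $\lambda_i=0$ for $L-n<i<L$. Together with rule~2, this shows that
$\lambda$ marks exactly the left column. Rules 2--4 then force $\beta$ to mark
exactly the bottom row. With these values of the flags, the rules say precisely
that the $t_i$ form a tiling.
\end{proof}

\step{Linear tests.}
Identify $\Sigma$ with $\{0,\dots,q-1\}$. Consider bits $\xi_{i,a}$ for
$0\le i<L$ and $a\in\Sigma$, and put $\xi_{i,a}=0$ for all other $i$. The
condition
\begin{equation}\label{eq:onehot}
[i=0]+\sum_a\xi_{i-1,a}=1\qquad(0\le i\le L)
\end{equation}
says that $\xi_{i,a}=[u_i=a]$ for some word $u\in\Sigma^L$. In that case
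$[u_i=\square]=1-\sum_a\xi_{i,a}$. A triple outside $R$ is excluded by
requiring the sum of its three indicators to be at most $2$. Writing
eq.~\eqref{eq:onehot} as two inequalities, we obtain tests
\[
\theta_j(i):=\gamma_j+\delta_j[i=0]+\sum_a\big(\alpha^-_{j,a}\xi_{i-1,a}
+\alpha^0_{j,a}\xi_{i,a}+\alpha^+_{j,a}\xi_{i+n,a}\big)\ \ge\ 0
\qquad(1\le j\le r).
\]
The number $r$ and the coefficients do not depend on $n$. We have
$|\gamma_j|\le2$, and all other coefficients lie in $\{-1,0,1\}$. By
Lemma~\ref{lem:word}, a tiling exists if and only if some $\xi$ passes all
tests at all $0\le i\le L$.

\step{Packing the tests into one integer.}
Let $e=(r+1)q$ and $c=2e+q$, and let $\rho_j=jq+q-1$ for $1\le j\le r$. Note
that $q\le\rho_j<e$. Fix a number $M\ge6q+1$ of the form $2^h-1$. Define the
polynomials
\[
A_\star(Z)=\sum_{j,a}\alpha^\star_{j,a}Z^{\rho_j-a}
\quad(\star\in\{-,0,+\}),\qquad
\delta(Z)=\sum_j\delta_jZ^{\rho_j}.
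\]
The exponents $\rho_j-a$ are pairwise distinct and lie in $[q,e-1]$. In
particular, $A_-\ne0$ because of eq.~\eqref{eq:onehot}. Define a mask
$p(Z)=\sum_\rho p_\rho Z^\rho$ and an offset $o(Z)=\sum_\rho o_\rho Z^\rho$ by
\[
(p_\rho,o_\rho)=\begin{cases}
(1,1)&\text{if }0\le\rho<q,\\
(M,\gamma_j)&\text{if }\rho=\rho_j,\\
(M,3q)&\text{for all other }\rho<e+q,\\
(0,0)&\text{if }\rho\ge e+q.
\end{cases}
\]
Let $\Gamma=3q+1+(3e+1)M$. Fix $B=2^g>\Gamma+M$ and let $C=B^c$. None of these
objects depends on $n$. Finally, put
\begin{gather*}
\mu=\sum_{i=0}^LC^i,\qquad P=p(B)\mu,\qquad A=CA_-(B)+A_0(B)+B^e,\\
Y(x)=o(B)\mu+\delta(B)+Ax+A_+(B)\lfloor x/C^n\rfloor .
\end{gather*}

\begin{lemma}\label{lem:mask}
The grid has a tiling if and only if there is an $x\ge0$ with $Y(x)\ge0$ and
$x\sqsubseteq Y(x)\sqsubseteq P$. Moreover, $Y(0)>0$.
\end{lemma}

\begin{proof}
Each $p_\rho$ is one less than a power of two. Hence $x\sqsubseteq P$ holds
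exactly when $x=\sum_{i=0}^LX_i(B)C^i$ for polynomials
$X_i(Z)=\sum_\rho x_{i,\rho}Z^\rho$ with integer coefficients
$0\le x_{i,\rho}\le p_\rho$. Consider such an $x$, and put $X_i=0$ for
$i\notin[0,L]$. Then $Y(x)=\sum_{i=0}^{L+1}Y_i(B)C^i$, where
\[
Y_i=[i\le L]\,o+[i=0]\,\delta+Z^eX_i+A_-X_{i-1}+A_0X_i+A_+X_{i+n}.
\]
Each $Y_i$ has degree less than $c$, and its coefficients $y_{i,\rho}$ have
absolute value at most $\Gamma$. We claim that $Y(x)$ is non-negative with
$Y(x)\sqsubseteq P$ if and only if
\begin{equation}\label{eq:digits}
Y_{L+1}=0\quad\text{and}\quad 0\le y_{i,\rho}\le p_\rho
\ \text{ for all }0\le i\le L\text{ and all }\rho.
\end{equation}
The condition is clearly sufficient. Conversely, if $Y(x)\sqsubseteq P$, then
the base-$B$ digits of $Y(x)$ lie in $[0,M]$. Subtracting them from the
$y_{i,\rho}$ gives an identity $\sum_t\eta_tB^t=0$ with
$|\eta_t|\le\Gamma+M<B$. The first non-zero $\eta_t$ would be divisible by $B$,
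so all $\eta_t$ vanish. Thus the $y_{i,\rho}$ are the digits of $Y(x)$, and
\eqref{eq:digits} follows.

Suppose now that $x\sqsubseteq Y(x)\sqsubseteq P$. If $x\ne0$, let $\rho$ be
the largest degree of any of the $X_i$, attained at the index $i$. Assume
$\rho\ge q$. Since $\deg A_\star<e$ and $\deg o,\deg\delta<e+q$, we get
$y_{i,\rho+e}=x_{i,\rho}\ne0$. But $p_{\rho+e}=0$, which
contradicts~\eqref{eq:digits}. So every $X_i$ has the form
$\sum_{a<q}\xi_{i,a}Z^a$ with bits $\xi_{i,a}$. Furthermore,
$0=Y_{L+1}=A_-X_L$ gives $X_L=0$. For $a,a'<q$, the equality
$\rho_{j'}-a'+a=\rho_j$ holds only if $j'=j$ and $a'=a$. Since also
$\rho_j<e$, we obtain
\begin{equation}\label{eq:tests}
y_{i,\rho_j}=\theta_j(i)\qquad(0\le i\le L).
\end{equation}
By~\eqref{eq:digits}, $\xi$ passes all tests, and so a tiling exists.

Conversely, let $\xi$ pass all tests, and define $x$ by
$X_i=\sum_a\xi_{i,a}Z^a$. Then $Y_{L+1}=0$, and eq.~\eqref{eq:tests} holds.
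Each coefficient of a product $A_\star X_i$ has absolute value at most $q$. For
$i\le L$, the coefficient $y_{i,\rho}$ therefore equals $1$ if $\rho<q$, lies
in $[0,3q+3]$ if $\rho=\rho_j$, lies in $[0,6q+1]$ for the other $\rho<e+q$,
and vanishes for $\rho\ge e+q$. So \eqref{eq:digits} holds and
$Y(x)\sqsubseteq P$. Since $y_{i,\rho}=1$ for $\rho<q$, we also have
$x\sqsubseteq Y(x)$.

Finally, let $x=0$. Then $Y_{L+1}=0$. Every other $Y_i$ has leading coefficient
$3q$ and coefficients of absolute value less than $B$, so $Y_i(B)>0$. Hence
$Y(0)>0$.
\end{proof}

\step{Reduction.}
The network has inputs $z$ and $m$, and the following hidden and output
neurons:
\begin{align*}
h_1&=\sigma(z), & y_1&=\sigma(h_1),\\
h_2&=\sigma(m), &
y_2&=\sigma\big(o(B)h_2+\delta(B)+A\,(p(B)h_2-h_1)+A_+(B)h_3\big),\\
h_3&=\sigma\big(\lfloor(p(B)m-z)/2^s\rfloor\big), & y_3&=\sigma(p(B)h_2),\\
h_4&=\sigma((C-1)m), & y_4&=\sigma\big(1-(h_5-h_4)-((C-1)h_2-h_4)\big),\\
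h_5&=\sigma((C-1)m+1).
\end{align*}
Its weights and biases are independent of $n$. The reduction maps $n$ to
\[
k=gc(n^2+1),\qquad s=gcn,
\]
which takes polynomial time. Observe that $2^s=C^n$ and $2^k-1=(C-1)\mu>P$.

\step{Correctness of reduction.}
Let $v=(C-1)m$. If $v<2^k-1$, then $h_4=v$ and $h_5=v+1$, so $y_4=0$. Otherwise
$h_4=h_5=2^k-1$ and $y_4=\sigma(2^k-v)$. Hence $y_4\ne0$ if and only if
$v=2^k-1$, that is, $m=\mu$.

Suppose that $(z,m)$ violates $\psi_0$. Then $m=\mu$, $y_3=P$ and
$z\bor y_2=P$. Thus $x=P-z$ is non-negative and satisfies
$x\sqsubseteq y_2\sqsubseteq P$. Moreover, $h_3=\lfloor x/C^n\rfloor$ and
$y_2=\sigma(Y(x))$. If $y_2=0$, then $x=0$, which contradicts $Y(0)>0$. So
$0<y_2\le P<2^k-1$, and therefore $y_2=Y(x)$. By Lemma~\ref{lem:mask}, a tiling
exists.

Conversely, if a tiling exists, take $x$ from Lemma~\ref{lem:mask}. On the
input $(P-x,\mu)$, the outputs are $(P-x,\,Y(x),\,P,\,1)$, and they violate
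$\psi_0$. \qed

\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}
A \emph{sparse system} is a conjunction of linear equations and inequalities
over variables ranging over $\mathbb N=\{0,1,\dots\}$, in which each
coefficient and constant is written as a sum of terms $\pm2^e$ with $e$ in
binary. Such a system can express the quotient $v$ and the remainder $v'$ of a
variable $u$ modulo $2^e$, through $u=2^ev+v'$ and $v'<2^e$. Doing this twice
extracts the $i$-th digit of $u$ in base $2^w$, for $i$ and $w$ given in
binary.

\begin{lemma}\label{lem:compile}
From a sparse system one can compute in polynomial time a network with two
hidden layers, one output, and weights and biases in $\{-1,0,1\}$, whose output
is always $0$ if and only if the system has no solution.
\end{lemma}

\begin{proof}
Introduce slack variables for the inequalities, a variable $\iota$ with the
equation $\iota=1$ for the constant terms, and a fresh variable for each
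occurrence of a term $2^ev$. This leaves \emph{small equations}, with
coefficients and constants in $\{-1,0,1\}$, and \emph{shift equations}
$u=2^ev$. Using fresh variables, replace each shift equation by
\[
v'=v+1,\qquad u'=2^ev',\qquad u''=2^e\iota,\qquad u=u'-u''.
\]
The small equations now force the right-hand variable of every shift equation
to be positive.

If $m$ linear equations in $\nu$ variables, with integer coefficients and
constants of absolute value at most $a$, have a solution in $\mathbb N$, then
they have one with entries at most $\nu(ma)^{2m+1}$~\cite{papa}. We can
therefore compute in polynomial time a number $k$ in binary, at least as large
as every exponent $e$, such that the system is solvable if and only if it has a
solution with entries below $2^k$.

The network has bit-width $k$ and one input for each variable. Its first layer
copies the inputs. For each shift equation $u=2^ev$, it also computes
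\[
h=\sigma(\lfloor u/2^e\rfloor),\qquad h'=\sigma(\lfloor(u-1)/2^e\rfloor).
\]
For $v\ge1$, we have $u=2^ev$ if and only if $h=v$ and $h'=v-1$. The system is
thus equivalent to a list of equations $E_j=0$, where each $E_j$ is an affine
function of the first layer with coefficients and constant in $\{-1,0,1\}$. The
second layer computes all $\sigma(E_j)$ and $\sigma(-E_j)$. The output
\[
y=\sigma\Big(1-\sum_j\big(\sigma(E_j)+\sigma(-E_j)\big)\Big)
\]
is $1$ if the input solves the system and $0$ otherwise.
\end{proof}

\step{TQBF.}
Let $\Phi=Q_1x_1\dots Q_nx_n.\,\phi$, where $\phi$ is a conjunction of $m$
clauses with three literal occurrences each. Deciding whether $\Phi$ is true is
\PSPACE-complete~\cite{ab}. We construct a sparse system that is solvable if
and only if $\Phi$ is true. The theorem then follows from
Lemma~\ref{lem:compile}, since \PSPACE{} is closed under complement.

\step{Polynomials for the quantifiers.}
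Let $d_j=2^{n-j}$. We define $F_j\in\mathbb N[Z_1,\dots,Z_j]$ for
$j=n,\dots,0$, starting from
\[
F_n=\sum_{a\in\{0,1\}^n,\ a\models\phi}Z_1^{a_1}\cdots Z_n^{a_n}.
\]
For $j\ge1$, write $F_j=\sum_iG_{j,i}Z_j^i$ with
$G_{j,i}\in\mathbb N[Z_1,\dots,Z_{j-1}]$, and set $F_{j-1}=U_jV_j$, where
\[
(U_j,V_j)=\begin{cases}
(G_{j,0},\ G_{j,d_j})&\text{if }Q_j=\forall,\\
(G_{j,0}+G_{j,d_j},\ G_{j,0}+G_{j,d_j})&\text{if }Q_j=\exists.
\end{cases}
\]

\begin{lemma}\label{lem:poly}
The polynomial $F_j$ has degree at most $d_j$ in each variable, and its
coefficients sum to at most $2^{nd_j}$. For $a\in\{0,1\}^j$, the coefficient
$c_j(a)$ of $\prod_{i\le j}Z_i^{d_ja_i}$ in $F_j$ is positive if and only if
$Q_{j+1}x_{j+1}\dots Q_nx_n.\,\phi(a,x_{j+1},\dots,x_n)$ is true. In
particular, the number $F_0$ is positive if and only if $\Phi$ is true.
\end{lemma}

\begin{proof}
The claims hold for $j=n$. Assume them for some $j\ge1$. Then $U_j$ and $V_j$
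obey the same two bounds as $F_j$, which gives the bounds for $F_{j-1}$ because
$d_{j-1}=2d_j$. Two exponents in $[0,d_j]$ sum to $0$ only if both are $0$, and
to $2d_j$ only if both are $d_j$. Hence $c_{j-1}(a)$ is the product of the
coefficients of $\prod_{i<j}Z_i^{d_ja_i}$ in $U_j$ and in $V_j$. This product
is $c_j(a,0)\,c_j(a,1)$ if $Q_j=\forall$, and $(c_j(a,0)+c_j(a,1))^2$ if
$Q_j=\exists$. As all coefficients are non-negative, the claim for $j-1$
follows.
\end{proof}

\step{Choice of exponents.}
Let $\ell_0=1$ and $S_0=n$. For $j=1,\dots,n$, put
\[
b_j=d_jS_{j-1},\quad t_j=\ell_{j-1}+b_j,\quad \ell_j=2t_j,\quad
w_j=\ell_j+b_j,\quad S_j=S_{j-1}+w_j.
\]
Since $\ell_{j-1}\le S_{j-1}$, we have $S_j\le(3+3\cdot2^n)S_{j-1}$. All these
numbers therefore have $O(n^2)$ bits.

Let $P_j$, $g_{j,i}$, $u_j$ and $v_j$ be the values of $F_j$, $G_{j,i}$, $U_j$
and $V_j$ at the point $(2^{w_1},2^{w_2},\dots)$. The reduction does not
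compute these values. We have $P_{j-1}=u_jv_j$, and Lemma~\ref{lem:poly} gives
\begin{equation}\label{eq:size}
g_{j,i},\ u_j,\ v_j\ \le\ 2^{nd_j}\,2^{d_j(w_1+\dots+w_{j-1})}=2^{b_j}.
\end{equation}

\step{Reduction.}
For $j=n,\dots,0$, we construct a sparse system $\mathcal S_j$ with two
distinguished variables, such that the projection of its solution set onto them
is exactly
\begin{equation}\label{eq:mult}
\{(x,P_jx):0\le x<2^{\ell_j}\}.
\end{equation}
\begin{enumerate}
\item \emph{Construction of $\mathcal S_n$.} We use the textbook encoding of
3-SAT as a subset-sum problem. Number the clauses $0,\dots,m-1$. For
$a\in\{0,1\}$, let $\kappa_{i,a}$ be the number whose $r$-th digit in base $6$
counts the literal occurrences in clause $r$ that are made true by $x_i=a$. Let
$\kappa=3\sum_{r<m}6^r$ and
\[
\Pi(W)=\prod_{i=1}^n\big(W^{\kappa_{i,0}}+2^{w_i}W^{\kappa_{i,1}}\big)
\prod_{r<m}\big(1+W^{6^r}+W^{2\cdot6^r}\big).
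\]
A term of the expanded product chooses an assignment and, for each clause, a
slack in $\{0,1,2\}$. The $r$-th base-$6$ digit of its exponent is the number
of true literals in clause $r$ plus the slack, since this sum is at most $5$.
The exponent equals $\kappa$ for exactly one choice of slacks if the assignment
satisfies $\phi$, and for none otherwise. So the coefficient of $W^\kappa$ in
$\Pi$ is $P_n$.

Let $w=\ell_n+S_n+2m$. At $W=2^w$, each factor of $\Pi$ is a sum of at most
three powers of two whose exponents have polynomially many bits. We require
$x<2^{\ell_n}$ and define $\Pi(2^w)\,x$ by a chain of $n+m$ equations, one for
each factor. Every coefficient of $\Pi$ is at most $\Pi(1)\le2^{S_n+2m}$, so
its product with $x$ is less than $2^w$. These products are therefore the
base-$2^w$ digits of $\Pi(2^w)\,x$. Extracting the digit with index $\kappa$
gives $P_nx$, which establishes~\eqref{eq:mult} for $j=n$.

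\item \emph{Construction of $\mathcal S_{j-1}$.} Take one copy of
$\mathcal S_j$, and call its distinguished variables $X$ and $Y$. Extract the
digits $D$ and $D'$ of $Y$ in base $2^{w_j}$ with indices $0$ and $d_j$. Let
$(Y_U,Y_V)$ be $(D,D')$ if $Q_j=\forall$, and $(D+D',D+D')$ if $Q_j=\exists$.
With fresh variables $x,y,z$, add the constraints
\begin{gather}
x<2^{\ell_{j-1}},\qquad z<2^{t_j},\qquad X=x+2^{t_j}z,\label{eq:pack}\\
z=Y_U\bmod2^{t_j},\qquad y=\lfloor Y_V/2^{t_j}\rfloor.\label{eq:feed}
\end{gather}
The distinguished variables of $\mathcal S_{j-1}$ are $x$ and $y$.
\end{enumerate}
The final system is $\mathcal S_0$ together with $x=1$ and $y\ge1$. Each of the
$n$ steps adds a constant number of constraints with exponents of polynomial
length, so the construction takes polynomial time.

\step{Correctness of reduction.}
Assume~\eqref{eq:mult} for some $j\ge1$. Any $x$ and $z$ within the bounds
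of~\eqref{eq:pack} give $X<2^{2t_j}=2^{\ell_j}$. Thus $\mathcal S_j$ has a
solution with this $X$, and every such solution has
\[
Y=P_jX=\sum_i(g_{j,i}X)\,2^{iw_j}.
\]
By~\eqref{eq:size}, $g_{j,i}X<2^{b_j+\ell_j}=2^{w_j}$. Hence $D=g_{j,0}X$ and
$D'=g_{j,d_j}X$, and so
\[
Y_U=u_jx+2^{t_j}u_jz,\qquad Y_V=v_jx+2^{t_j}v_jz.
\]
Again by~\eqref{eq:size}, both $u_jx$ and $v_jx$ are less than
$2^{b_j+\ell_{j-1}}=2^{t_j}$. The constraints~\eqref{eq:feed} are therefore
equivalent to $z=u_jx$ and $y=v_jz$. For every $x<2^{\ell_{j-1}}$, the value
$z=u_jx$ respects the bound in~\eqref{eq:pack}. So $\mathcal S_{j-1}$ has a
solution with this $x$, and every such solution has $y=u_jv_jx=P_{j-1}x$. This
proves~\eqref{eq:mult} for $j-1$.

By induction, the final system is solvable if and only if $P_0=F_0$ is
positive. By Lemma~\ref{lem:poly}, this holds if and only if $\Phi$ is true.
\qed

\step{Remark.}
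The construction of $\mathcal S_n$ works for any $\ell_n$ and any $w_i\ge0$.
Suppose that a circuit computes the bits of a positive integer $P$ from their
indices. Let $\phi$ describe its accepting computations, with one variable per
gate. Choose $w_i=2^{i-1}$ for the $i$-th index variable and $w_i=0$ for the
gate variables. Then $P_n=P$. For two such integers, a sparse system can thus
express $Px-P'x'=1$. A \PSPACE{} algorithm for linear specifications would
therefore decide in polynomial space whether two integers given by circuits are
coprime. We do not know such an algorithm.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Introduce an integer variable for each input and each neuron, and require
$0\le x<2^k$ for the inputs. With $v=\sum_jw_jx_j+b$, eq.~\eqref{eq:neuron}
holds if and only if one of the following alternatives holds:
\begin{gather*}
v<0\ \land\ y=0,\qquad\qquad v\ge2^{s+N}\ \land\ y=2^N-1,\\
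0\le y<2^N\ \land\ 2^sy\le v<2^s(y+1).
\end{gather*}
A \emph{case} selects one alternative for each neuron, together with truth
values for the atoms of the specification that make $\varphi\land\neg\psi$
true. A case has a description of polynomial size. A counterexample exists if
and only if the constraints of some case are satisfiable.

\step{Part (i).}
Each case is an integer linear program with polynomially many variables, say
$\nu$, and at most exponential encoding length $\Lambda$. Kannan's
algorithm~\cite{kannan} decides it in time $\nu^{O(\nu)}\Lambda^{O(1)}$. Trying
all cases takes exponential time.

\step{Part (ii).}
With unary bit-shifts, all coefficients of variables have polynomial length.
The only long numbers are constant terms $2^E$ with $E$ in binary. Guess a
case. Turn its inequalities into equations with non-negative slack variables,
and treat each $2^E$ as a variable whose bits are known. All variables then
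have at most $k$ plus polynomially many bits.

Guess these bits one position at a time, starting with the least significant.
Store the position and one carry for each equation. A carry is bounded by the
sum of the absolute values of the coefficients and the remaining constant of
its equation. For each bit-vector equality, also store whether its two sides
have differed at a position below $k$. This information suffices to check all
constraints and occupies polynomial space. Savitch's theorem~\cite{ab}
completes the proof.

\step{Part (iii).}
Guess a case, and replace each constant $2^E$ by $2^u$ for a fresh variable $u$
with $u=E$. The result is a system of polynomial size whose constraints have
the form $\sum_i(a_ix_i+a_i'2^{x_i})+a_0\le0$. Solvability of such systems over
$\mathbb Z$ is in \NP~\cite[Theorem~1]{cms}. \qed

\section{Proof of Theorem~\ref{thm:formats}}\label{app:formats}
Words have at most exponential length, and each arithmetic operation takes time
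polynomial in that length. Verification is therefore in \coNEXP. For hardness,
we reduce the problem of Lemma~\ref{lem:word} to the existence of a
counterexample.

\step{Reduction.}
Let $K=L+1$ and $\mathbf1=2^K-1$. Encode a word $u$ by $K$-bit vectors $X_a$
for $a\in\Sigma$, where bit $i$ of $X_a$ is $[u_{i-1}=a]$. A family of $K$-bit
vectors encodes a word exactly when its members are pairwise disjoint and their
OR is $\mathbf1\band{\sim}1$. The triple $(u_{i-1},u_i,u_{i+n})$ is determined
by the $i$-th bits of the vectors $X_a$, $X_a\gg1$ and $X_a\gg(n+1)$. Hence the
condition of Lemma~\ref{lem:word} is a fixed bit-wise formula $\chi$ in these
vectors, $1$ and $\mathbf1$, with complements taken relative to $\mathbf1$.

For each kind of format, we build a network and bit-wise \emph{side conditions}
that supply these vectors. The side conditions will be satisfiable for every
choice of the $X_a$, and they will force all the other vectors to be correct.
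The specification is the negation of the conjunction of $\chi$ and the side
conditions. A counterexample then exists if and only if a tiling does.

Neurons of weight $1$ carry every value to the output layer, so the
specification may refer to any neuron. To \emph{guess} a value means to pass a
fresh input through a ReLU. Each neuron below adds at most two non-zero terms,
so the order of summation does not matter.

\step{Fixed-point formats.}
Let $k=K+3$, and let $d$ be the even number in $\{n,n+1\}$. We identify the
number $X2^{-d}$ with its integer code $X$. The weights $\pm1$, $1/2$ and $3$
are representable. Since $2^d\equiv1\pmod3$, all three rounding modes turn
$1/3$ into $(1-2^{-d})/3$.
\begin{itemize}
\item \emph{Shift by $1$.} Given $X$, guess $X'$ with the side condition
$X'=X\band{\sim}1$, and multiply it by $1/2$. The result is exactly $X\gg1$.
\item \emph{Constants and vectors.} Guess $\varepsilon$ with the side condition
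that its code is $1$. Guess $m$, compute $m'=\mathrm{ReLU}(m+\varepsilon)$, and
require $m'=m$ or $m'=0$. In either overflow mode, this holds exactly when the
sum overflows, that is, when $m=2^{K+2}-1$. Shifting $m$ twice gives
$\mathbf1$. Guess each $X_a$ with the side condition $X_a\sqsubseteq\mathbf1$.
Subtracting $\varepsilon$ from the bias $1$ gives the code $2^d-1$.
\item \emph{Shift by $d$.} Given $X<2^K$, guess $X'$ with the side condition
$X'=X\band{\sim}(2^d-1)$. Compute $3X'$, which is less than $2^{K+2}$ and does
not overflow. In the next layer, multiply it by the rounded weight $1/3$. The
product $X'-X'/2^d$ is an integer code, so it is exact. Subtracting it from
$X'$ gives $X\gg d$.
\end{itemize}
A shift by $n+1$ is a shift by $d$ followed by at most one shift by $1$. This
proves part~(a).

\step{Floating-point formats.}
Let $p=2K$ and $e=\lceil\log_2(2K+2)\rceil+1$, so that all exponents from $-2K$
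to $1$ are available. Write $\langle v\rangle$ for the word that encodes $v$,
and let $\Delta(t)=\langle t\rangle\oplus\langle1\rangle$. Here $\oplus$ is
bit-wise exclusive OR, and $\langle1\rangle$ is the output of a constant
neuron. For $t\in[1,2)$, the word $\Delta(t)$ consists of the fraction field of
$t$ and zeros elsewhere.
\begin{itemize}
\item \emph{Scaling.} If $u=2^{-a}$ with $1\le a\le K$ and $t\in[1,2)$, then
the side condition $\langle v\rangle=\langle u\rangle\oplus\Delta(t)$ on a
guessed value $v$ holds exactly when $v=ut$.
\item \emph{Powers of two.} Scaling $t=1+u$ by $u$ and subtracting $u$ gives
$u^2$ exactly. Starting from $1/2$, we can thus obtain any $2^{-a}$ with
$1\le a\le K$ by $O(\log K)$ squarings and halvings.
\item \emph{Constants and vectors.} Represent a $K$-bit vector $X$ by
$\Delta(t_X)$, where $t_X=1+X2^{-K}$. This places $X$ in the leading $K$
fraction bits, so it respects the bit-wise operations of $\chi$. The network
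computes $t_1=1+2^{-K}$ and $t_{\mathbf1}=2-2^{-K}$. A guessed value $t$
satisfies the side condition $\Delta(t)\sqsubseteq\Delta(t_{\mathbf1})$ exactly
when $t=t_X$ for some $K$-bit vector $X$. We guess the $X_a$ in this way.
\item \emph{Shift by $s\in\{1,n+1\}$.} Let $u=2^{-s}$. Obtain $ut_X$ by
scaling, and compute $1+ut_X$ and then $t'=(1+ut_X)-u=1+X2^{-K-s}$. Both
numbers lie in $[1,2)$ and are multiples of $2^{-p}$, so both operations are
exact. The term $\Delta(t')\band\Delta(t_{\mathbf1})$ represents $X\gg s$.
\end{itemize}
The network and the specification have size polynomial in $\log n$, which
proves part~(b). \qed

\end{document}
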